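\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\theb}{\boldsymbol{\theta}}
\newcommand{\sigt}{\widetilde{\sigma}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|_{L^2}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\alg}{\textsf{TALLY-Fed}}
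\newcommand{\roar}{\textsf{ROAR-Fed}}
\allowdisplaybreaks

\begin{document}

\title{TALLY-Fed: The Price of Imperfect CSI in Heterogeneous RIS-Assisted Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (OTA-FL) assisted by a reconfigurable intelligent surface (RIS) must estimate many channel paths. In the convergence theorem of Mao and Yener, the estimation errors leave an error floor, whose bound grows quadratically with the number $N$ of RIS elements. In this paper, we remove this floor for every error variance, under fading that may be correlated, non-stationary and unknown apart from moment bounds. In the proposed algorithm, TALLY-Fed, each client keeps an unbiased tally of what the server has received from it and transmits the shortfall. We then determine what imperfect channel state information (CSI) does cost. Each client has an explicit cost that combines its data weight, power, path loss and CSI error. In the noise-limited regime, the number of rounds needed for a non-convex objective scales as the sum of the $N$ largest costs divided by $N^2$, after clients of negligible total weight are discarded. A converse for all protocols, including those with coding, feedback and knowledge of the fading law, shows that this dependence on the wireless parameters is optimal when individual data weights are small and $N$ exceeds an explicit threshold.
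\end{abstract}

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} trains a common model on data that stay with their owners. Clients compute updates locally, and a parameter server (PS) combines them over many rounds. At the wireless edge, the uplink often determines how long this takes.

Over-the-air federated learning (OTA-FL)~\cite{amiri} lets the channel add the updates. The sum has the intended weights only if the clients compensate for their channels, which requires channel state information (CSI). With estimated CSI the weights are wrong, and with heterogeneous data a persistent weight error changes the objective being minimized.

A reconfigurable intelligent surface (RIS)~\cite{wu} can strengthen weak links, and has been designed jointly with the learning task under perfect CSI~\cite{liu}. Mao and Yener~\cite{roar} treat time-varying channels and imperfect CSI. The convergence bound for their algorithm, \roar, has a channel estimation term that no choice of learning rate or training time reduces. Their estimate of this term grows as $N^2$ for an RIS with $N$ elements, and the same estimate appears in their extension to a noisy downlink~\cite{downlink}. The recent imperfect-CSI analysis in~\cite{ma} also retains a time-averaged aggregation error.

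Convergence without a floor is known under other information assumptions. Reference~\cite{yao} makes truncated channel inversion unbiased under imperfect CSI, using a constant computed from a known Rayleigh law. In~\cite{xiang}, the fading law is unknown and time varying, but each client knows its channel exactly. Reference~\cite{wen} uses non-coherent detection. Closest to our phase design, \cite{shi} aligns the RIS with a weighted sum of the user channels, under independent Rayleigh fading and perfect CSI at the PS. These results give $O(T^{-1/2})$ rates after $T$ rounds, with the wireless impairments in the leading constant. Converses are available for convex optimization over Gaussian channels without an RIS~\cite{jha1,jha2}.

In this paper, we allow imperfect CSI and an unknown fading law together, and we propose an algorithm called \alg. Its bound has no floor, and its leading term is that of stochastic gradient descent (SGD) over ideal links (Theorem~\ref{thm:main} and Corollary~\ref{cor:rounds}). Its channel noise coefficient is governed by the $N$ largest client costs, at every CSI error variance (Theorem~\ref{thm:gain}). By comparison, the better of the two coefficients in~\cite{shi} sums the costs of all clients. Finally, we prove a converse under imperfect CSI that contains the same quantity and applies to every protocol (Theorem~\ref{thm:converse}).

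\section{System Model}

\subsection{Federated Learning Model}

A PS and $m$ clients seek a stationary point of
\begin{equation}
F(\w)=\sum_{i\in[m]}\alpha_iF_i(\w),\qquad \w\in\Rb^d,
\end{equation}
where the weights $\alpha_i>0$ sum to one. The local losses $F_i$ are non-convex and differ across clients. Client $i$ can compute $\tau_i$ stochastic gradients $\nabla F_i(\w,\xi)$ per round, on independent samples. Let $\tau=\min_i\tau_i$, and let $\alpha(B)=\sum_{i\in B}\alpha_i$. The initial model satisfies $F(\w_0)-\inf F\le\Delta_F$. For a random vector $X$ we write $\nm{X}=(\E\|X\|^2)^{1/2}$.

\subsection{RIS-Assisted Communication Model}

We use the single-antenna system of~\cite{roar}, with an error-free downlink. In round $t$ the PS receives
\begin{equation}
\y_t=\sum_{i\in[m]}h_t^i\x_t^i+\z_t,\qquad \z_t\sim\mc{CN}(\mathbf 0,\sigma_c^2\mathbf I_d).
\end{equation}
Omitting the round index, the overall channel is
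\begin{equation}\label{eq:h}
h^i=h_{UB}^i+\sum_{n=1}^Ng_{in}\theta_n,\qquad g_{in}=u_{in}^*v_n,\quad|\theta_n|=1.
\end{equation}
Here $h^i_{UB}$ is the direct link, $u_{in}$ is the link from client $i$ to element $n$, and $v_n$ is the link from that element to the PS.

Channels are independent across rounds. There are known constants $a_0,\dots,a_m>0$ and $\kappa\in(0,1]$ such that, in every round,
\begin{equation}\label{eq:fading}
\begin{gathered}
\E|u_{in}|^2\le a_i^2,\quad \E|v_n|^2\le a_0^2,\quad \E|g_{in}|^2\le a_i^2a_0^2,\\
\E|g_{in}|\ge\kappa a_ia_0,\qquad \E|h_{UB}^i|^2\le Na_i^2a_0^2 .
\end{gathered}
\end{equation}
The joint law is otherwise arbitrary and unknown, and it may change every round. Rayleigh fading has $\kappa=\pi/4$. Any deterministic sequence of line-of-sight channels with $|u_{in}|=a_i$ and $|v_n|=a_0$ has $\kappa=1$.

Every link coefficient is observed with an independent additive $\mc{CN}(0,\sigt^2)$ error, where $\sigt>0$ is known. Remark~\ref{rem:law} covers other error laws. The power budget must hold for each realization of the CSI:
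\begin{equation}\label{eq:power}
\E\big[\|\x_t^i\|^2\,\big|\,\text{round-$t$ estimates},\theb_t\big]\le P_i .
\end{equation}
This implies the constraint $\E\|\x_t^i\|^2\le P_i$ of~\cite{roar}.

Define the CSI quality and the \emph{cost} of client $i$ by
\begin{equation}\label{eq:cost}
\rho_i^2=\frac{a_i^2}{a_i^2+\sigt^2}\cdot\frac{a_0^2}{a_0^2+\sigt^2},\qquad
r_i=\frac{\alpha_i^2}{P_i\rho_i^2a_i^2a_0^2}.
\end{equation}
For $\mc C\subseteq[m]$, let $S(\mc C)$ be the sum of the $N$ largest costs in $\mc C$, or of all of them if $|\mc C|<N$. Put
\begin{equation}\label{eq:S}
S_\delta=\min\{S(\mc C):\alpha(\mc C)\ge1-\delta\}.
\end{equation}

\section{Joint Communication and Learning Design}

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\w_0$; $\nub_{-1}^i=\sv^i_{-1}=\sv_{-1}=\mathbf 0$; $K_0=R$, and $K_k=K$ for $k\ge1$.
\FOR{$k=0,\dots,Q-1$}
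\STATE The PS broadcasts $\w_k$.
\STATE For $K$ rounds, clients train locally to obtain $\nub_k^i$, while running \eqref{eq:tx}--\eqref{eq:rx} with target $\nub_{k-1}^i$.
\FOR{$l=1,\dots,K_k$}
\STATE Run one round of \eqref{eq:tx}--\eqref{eq:rx} with target $\nub_{k-1}^i+(l/K_k)(\nub_k^i-\nub_{k-1}^i)$.
\ENDFOR
\STATE The PS sets $\widehat\nub_k$ to its current $\sv_t$, and $\w_{k+1}=\w_k-\eta\widehat\nub_k/\|\widehat\nub_k\|$, with no step if $\widehat\nub_k=\mathbf 0$.
\ENDFOR
\STATE Output $\widehat\w=\w_k$, with $k$ uniform among the indices satisfying $\|\widehat\nub_k\|\le\frac2Q\sum_{l<Q}\|\widehat\nub_l\|$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has a step length $\eta$ and positive integer parameters $Q,K,R$. It takes $T=R+(2Q-1)K$ rounds. It is run by a set $\mc C$ of clients with $\alpha(\mc C)\ge1-\delta$, and $\delta=0$ is allowed.

In stage $k$, client $i$ starts from $\w_k$ and takes $K\tau_i$ local SGD steps with learning rate $\eta/(K\tau_iG)$, where $G$ is the gradient bound of Assumption~\ref{a:bound}. The average of these stochastic gradients is $\nub_k^i$. The uplink lets the PS track $\sum_{i\in\mc C}\alpha_i\nub_k^i$.

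\subsection{Power Control}\label{sec:pc}

In each round, the physical layer uses the current estimates and fresh randomness to produce the phases $\theb$, precoders $b_i\in\Cb$ and numbers $\widehat c_i\in\Rb$. Client $i$ knows $\widehat c_i$, but not its true gain $c_i=\re(b_ih^i)$. We require constants $\mu_i,M_i,V_i$ such that, in every round and for all $i\in\mc C$,
\begin{equation}\label{eq:design}
\begin{gathered}
|b_i|\le1,\qquad \E\widehat c_i=\E c_i\ge\mu_i>0,\\
\E\widehat c_i^{\,2}\le M_i,\qquad\E(c_i-\widehat c_i)^2\le V_i .
\end{gathered}
\end{equation}
The mean $\E c_i$ is unknown and varies with time, so it cannot be divided out. Instead, each client keeps a tally $\sv_t^i$ of its past contributions. Set
\[
\lambda_i=\frac{\mu_i}{M_i},\qquad\beta=\frac R{4G}\min_{i\in\mc C}\frac{\mu_i\sqrt{P_i}}{\alpha_i}.
\]
Given a target $\qb_t^i\in\Rb^d$, client $i$ transmits its shortfall and updates its tally, while the PS updates its own sum $\sv_t$:
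\begin{align}
\pb_t^i&=\qb_t^i-(1-\tfrac1R)\sv_{t-1}^i,\qquad \x_t^i=\beta\alpha_i\lambda_ib_{i,t}\pb_t^i,\label{eq:tx}\\
\sv_t^i&=(1-\tfrac1R)\sv_{t-1}^i+\lambda_i\widehat c_{i,t}\pb_t^i,\label{eq:tally}\\
\sv_t&=(1-\tfrac1R)\sv_{t-1}+\re(\y_t)/\beta.\label{eq:rx}
\end{align}

Sending the difference from a locally stored state is the error feedback idea of~\cite{ef21}. Normalized steps with gradient differences come from~\cite{spider}, and the forgetting factor from~\cite{storm}. Error feedback normally requires the sender to know what was delivered. Here the sender has only an unbiased estimate of it.

\subsection{Phase Design}\label{sec:phase}

Phases fitted to noisy CSI also fit its noise, so the same CSI overstates the resulting gain. We avoid this with the Gaussian splitting used in data fission~\cite{fission}. For each link, an independent $\mc{CN}(0,\sigt^2)$ variable from a shared seed is added to the estimate and subtracted from it. The errors of the two resulting copies are independent $\mc{CN}(0,2\sigt^2)$ variables. We mark the copies by $'$ and $''$, and write $g'_{in}=(u'_{in})^*v'_n$.

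Let $S=S(\mc C)$ and $\mc A=\{i\in\mc C:r_i>S/N\}$. Define
\[
\pi_i=\max\Big\{\frac{r_i}S,\frac1N\Big\},\qquad A_i^2=(a_i^2+4\sigt^2)(a_0^2+4\sigt^2).
\]
The set $\mc A$ has fewer than $N$ members, and therefore $\sum_{i\in\mc A}\pi_i\le1$. Let $\sgn z=z/|z|$. In each round a fair coin selects one of two modes.

\emph{Mode 1: the RIS follows the costly clients.} For $i\in\mc A$, the $b_i$ are independent and uniform on the unit circle. All other $b_i$ are zero, and
\begin{equation}
\theta_n^*=\sgn\sum_{k\in\mc A}b_k\sqrt{\pi_k}\,g'_{kn}/A_k .
\end{equation}
If $\mc A$ is empty, the phases are arbitrary.

\emph{Mode 2: the other clients follow the RIS.} The $\theta_n$ are independent and uniform on the unit circle. Clients in $\mc A$ have $b_i=0$, and
\begin{equation}
b_i^*=\sgn\sum_{n}\theta_ng'_{in},\qquad i\in\mc C\setminus\mc A.
\end{equation}

In both modes $\widehat c_i=\re(b_ih''_i)$, where $h''_i$ is \eqref{eq:h} evaluated on the second copy. Mode~1 is the rule of~\cite{shi} with random client phases added, which protect it against correlated channels. Random RIS phases are used in~\cite{nadeem}. Randomizing one side of a bilinear form and aligning the other is the classical ``unbalancing lights'' argument~\cite{alon}.

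\section{Convergence Analysis}

Our assumptions on the losses are those of~\cite{roar}.

\begin{assum}\label{a:smooth}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}
Stochastic gradients are unbiased, and $\E\|\nabla F_i(\w,\xi)-\nabla F_i(\w)\|^2\le\sigma^2$ for all $i,\w$.
\end{assum}
\begin{assum}\label{a:bound}
$\E\|\nabla F_i(\w,\xi)\|^2\le G^2$ for all $i,\w$.
\end{assum}

The bound uses the constants
\begin{equation}\label{eq:const}
\begin{aligned}
\sigma_\alpha^2&=\sigma^2\sum_{i\in[m]}\frac{\alpha_i^2}{\tau_i},&
\omega_c&=d\sigma_c^2\max_{i\in\mc C}\frac{\alpha_i^2}{P_i\mu_i^2},\\
J&=\sum_{i\in\mc C}\frac{\alpha_iM_i}{\mu_i^2},&
\omega_h&=\Big(\sum_{i\in\mc C}\frac{\alpha_i\sqrt{V_i}}{\mu_i}\Big)^2 .
\end{aligned}
\end{equation}

\begin{theorem}[Convergence of \alg]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:bound} and \eqref{eq:design} hold, and let
\begin{equation}\label{eq:cond}
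R\big(3L\eta+2\sigma/\sqrt{K\tau}\big)\le GK .
\end{equation}
Then Algorithm~\ref{alg:main} satisfies \eqref{eq:power}, and
\begin{multline*}
\nm{\nabla F(\widehat\w)}\le
\underbrace{\frac{2\Delta_F}{\eta Q}}_{\mathrm{optimization}}
+\underbrace{5L\eta}_{\mathrm{local\ update}}
+\underbrace{\frac{4\sigma_\alpha}{\sqrt K}}_{\mathrm{statistical}}\\
+\underbrace{14G\sqrt{\frac{\omega_c}R}}_{\mathrm{channel\ noise}}
+\underbrace{14G\sqrt{\frac{\omega_h}R}}_{\mathrm{channel\ estimation}}
+\underbrace{\frac{14GJ}R}_{\mathrm{delay}}+4G\delta .
\end{multline*}
\end{theorem}

\begin{proof}
\emph{Targets.} By Minkowski's inequality, $\nm{\nub_k^i}\le G$, and every local iterate of stage $k$ is within $\eta$ of $\w_k$ in $L^2$. Hence $\nub_k^i-\nabla F_i(\w_k)$ is the sum of a drift of $L^2$ norm at most $L\eta$ and a martingale average of $L^2$ norm at most $\sigma/\sqrt{K\tau_i}$. The martingale averages of different clients are orthogonal. Since $\|\nabla F_i\|\le G$,
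\begin{equation}\label{eq:local}
\Big\|\sum_{i\in\mc C}\alpha_i\nub_k^i-\nabla F(\w_k)\Big\|_{L^2}\le L\eta+\frac{\sigma_\alpha}{\sqrt K}+G\delta.
\end{equation}
For $k\ge1$ we have $\|\w_k-\w_{k-1}\|\le\eta$, so $\nm{\nub_k^i-\nub_{k-1}^i}\le3L\eta+2\sigma/\sqrt{K\tau}$. By \eqref{eq:cond} and $K_0=R$, each target moves by at most $G/R$ per round in $L^2$. Also $\nm{\qb_t^i}\le G$. With $\qb_{-1}^i=\mathbf 0$, it follows that
\[
\nm{\qb_t^i-(1-\tfrac1R)\qb_{t-1}^i}\le D:=2G/R .
\]

\emph{Shortfalls.} Equations \eqref{eq:tx} and \eqref{eq:tally} give
\begin{align*}
\qb_t^i-\sv_t^i&=(1-\lambda_i\widehat c_{i,t})\pb_t^i,\\
\pb_{t+1}^i&=\qb_{t+1}^i-(1-\tfrac1R)\qb_t^i+(1-\tfrac1R)(\qb_t^i-\sv_t^i).
\end{align*}
The physical-layer variables of round $t$ are independent of the past and of all $\pb_t^i$. By \eqref{eq:design},
\[
\E(1-\lambda_i\widehat c_{i,t})^2\le1-\frac{\mu_i^2}{M_i}\le\Big(1-\frac{\mu_i^2}{2M_i}\Big)^2.
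\]
Induction on $t$ now yields
\begin{equation}\label{eq:short}
\nm{\qb_t^i-\sv_t^i}\le\nm{\pb_t^i}\le2DM_i/\mu_i^2 .
\end{equation}
In particular $\nm{\lambda_i\pb_t^i}\le2D/\mu_i$. Together with $|b_{i,t}|\le1$, the same independence and the choice of $\beta$, this proves \eqref{eq:power}.

\emph{Tally error.} Let $\mathbf n_t=\sv_t-\sum_{i\in\mc C}\alpha_i\sv_t^i$. Then
\[
\mathbf n_t-(1-\tfrac1R)\mathbf n_{t-1}=\sum_{i\in\mc C}\alpha_i(c_{i,t}-\widehat c_{i,t})\lambda_i\pb_t^i+\frac{\re\z_t}\beta .
\]
The right side is a martingale difference, because $\E c_{i,t}=\E\widehat c_{i,t}$. Its two terms are orthogonal, with second moments at most $4D^2\omega_h$ and $2D^2\omega_c$. Summing a geometric series gives $\E\|\mathbf n_t\|^2\le RD^2(4\omega_h+2\omega_c)$.

At the end of stage $k$ the targets equal $\nub_k^i$. By \eqref{eq:local} and \eqref{eq:short}, $e_k=\|\widehat\nub_k-\nabla F(\w_k)\|$ therefore has $L^2$ norm at most
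\[
\bar e=L\eta+\frac{\sigma_\alpha}{\sqrt K}+G\delta+4G\Big(\frac JR+\sqrt{\frac{\omega_c}R}+\sqrt{\frac{\omega_h}R}\Big).
\]

\emph{Descent.} Smoothness gives $F(\w_{k+1})\le F(\w_k)-\eta\|\widehat\nub_k\|+\eta e_k+L\eta^2/2$. Thus, on every sample path,
\[
\frac1Q\sum_{k<Q}\|\widehat\nub_k\|\le\frac{\Delta_F}{\eta Q}+\frac{L\eta}2+\frac1Q\sum_{k<Q}e_k .
\]
At least $Q/2$ indices are eligible for output, so the error $e_k$ at the selected index has $L^2$ norm at most $\sqrt2\,\bar e$. Hence $\nm{\nabla F(\widehat\w)}\le2\Delta_F/(\eta Q)+L\eta+(2+\sqrt2)\bar e$, which implies the claim.
\end{proof}

The first five terms correspond to the five errors in~\cite[Thm.~1]{roar}. There, the estimation error is a time average of $\E|1-h_t^i/\widehat h_t^i|^2$, which does not decay. With Gaussian errors, untruncated inversion can even make it infinite (see also~\cite[Remark~1]{yao}). Here it vanishes as $R$ grows.

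We next verify \eqref{eq:design} for our phase design.

\begin{lemma}\label{lem:phase}
Let $\gamma_k$ be independent and uniform on the unit circle, and let $z=(z_k)$ have nonzero complex entries. Then
\[
\E\Big[\gamma_l\Big(\sgn\sum_k\gamma_kz_k\Big)^*\Big]=\psi_lz_l^*,
\]
where $\psi_l\ge1/(2\|z\|)$ depends only on the moduli $|z_k|$.
\end{lemma}

\begin{proof}
Absorbing phases into the $\gamma_k$, we may take all $z_k>0$. The expectation is then real, by conjugation symmetry. Fix $\zeta=\sum_{k\ne l}\gamma_kz_k$. The bounded planar field $w\mapsto\sgn(\zeta+w)$ has the integrable divergence $1/|\zeta+w|$. Its flux through the circle $|w|=z_l$ is $2\pi z_l\,\E_{\gamma_l}\re[\gamma_l(\sgn(\zeta+\gamma_lz_l))^*]$. The divergence theorem gives $\psi_l=\frac12\E|\zeta+w|^{-1}$, with $w$ uniform on the disc of radius $z_l$. Since $\E|\zeta+w|^2\le\|z\|^2$, Jensen's inequality finishes the proof.
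\end{proof}

\begin{theorem}[RIS gain under imperfect CSI]\label{thm:gain}
For every fading law satisfying \eqref{eq:fading} and every $\sigt$, the design of Sec.~\ref{sec:phase} satisfies \eqref{eq:design} with
\begin{gather*}
\mu_i=\tfrac1{16}\kappa^2\rho_ia_ia_0N\sqrt{\pi_i},\qquad M_i=4N^2a_i^2a_0^2+V_i,\\
V_i=2\sigt^2\big(1+N(a_i^2+a_0^2+2\sigt^2)\big).
\end{gather*}
Consequently, $\omega_c\le256\,d\sigma_c^2S(\mc C)/(\kappa^4N^2)$.
\end{theorem}

\begin{proof}
The errors of the second copy are independent of the channels, $\theb$ and the precoders. Given these, $h_i''-h^i$ has mean zero and variance $2\sigt^2\big(1+\sum_n(|u_{in}|^2+|v_n|^2+2\sigt^2)\big)$. Also $\nm{h^i}\le2Na_ia_0$. This proves $\E\widehat c_i=\E c_i$ and the bounds $V_i$ and $M_i$.

It remains to bound $\E c_i$ from below. Condition on the mode in which client $i$ is active. Given the channels, $b_i$ is uniform on the circle, so the direct link contributes zero.

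Fix $n$. Let $I=\mc A\times\{n\}$ in Mode~1 and $I=\{i\}\times[N]$ in Mode~2. In both cases $\sum_{(k,l)\in I}\pi_k\le1$. Apply Lemma~\ref{lem:phase} to $z=(\sqrt{\pi_k}g'_{kl}/A_k)_{(k,l)\in I}$:
\begin{equation}\label{eq:elem}
\E\re(b_i\theta_ng_{in})=\frac{\sqrt{\pi_i}}{A_i}\,\E\big[\psi\re\big(g_{in}(g'_{in})^*\big)\big],
\end{equation}
where $\psi\ge1/(2\|z\|)$ depends only on moduli.

Let $Y$ be the conditional mean of $g_{in}(g'_{in})^*$, given the true channels and the moduli of all first-copy coefficients. Under this conditioning the phase errors of $u'_{in}$ and $v'_n$ are independent. Each has a density proportional to $e^{s\cos\phi}$ for some $s\ge0$, so its phasor has a real, nonnegative mean. Hence $Y\ge0$, and the last expectation in \eqref{eq:elem} is at least $\frac12\E[Y/\|z\|]$.

Write $\E_0$ for expectation given the true channels. Then $\E_0Y=|g_{in}|^2$. For each link $u$ and its first copy $u'$,
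\[
\E_0|u'|^2=|u|^2+2\sigt^2,\qquad \E_0\big[u'|u'|^2\big]=u(|u|^2+4\sigt^2).
\]
By independence of the errors, $\E_0[Y\|z\|^2]\le|g_{in}|^2Z^2$, where
\[
Z^2=\sum_{(k,l)\in I}\frac{\pi_k}{A_k^2}(|u_{kl}|^2+4\sigt^2)(|v_l|^2+4\sigt^2).
\]
When $g_{in}\ne0$, Jensen's inequality under the density $Y/|g_{in}|^2$ gives $\E_0[Y/\|z\|]\ge|g_{in}|^2/Z$. This is trivial when $g_{in}=0$. By \eqref{eq:fading}, $\E Z^2\le1$, so the Cauchy--Schwarz inequality gives
\[
\E\big[|g_{in}|^2/Z\big]\ge(\E|g_{in}|)^2/\E Z\ge\kappa^2a_i^2a_0^2.
\]
Summing over $n$ and multiplying by the probability $1/2$ of the mode, we obtain $\E c_i\ge N\sqrt{\pi_i}\kappa^2a_i^2a_0^2/(4A_i)$. This is at least $\mu_i$, because $A_i\le4a_ia_0/\rho_i$. The bound on $\omega_c$ follows from $\pi_i\ge r_i/S$ and \eqref{eq:cost}.
\end{proof}

For fixed clients and growing $N$, Theorem~\ref{thm:gain} gives $\omega_h=O(1/N)$, $\omega_c=O(1/N^2)$ and $J=O(1)$. A larger RIS thus reduces the estimation term, whereas the bound of~\cite[Cor.~1]{roar} grows as $N^2$.

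\begin{corollary}\label{cor:rounds}
Let $\eps\le\min\{G,\sqrt{L\Delta_F}\}$ and $\delta=\eps/(28G)$, and let $\mc C$ attain \eqref{eq:S}. Put $H=J+G(\omega_c+\omega_h)/\eps$. Then \alg{} achieves $\E\|\nabla F(\widehat\w)\|^2\le\eps^2$ with
\[
T=O\bigg(\frac{L\Delta_F\sigma_\alpha^2}{\eps^4}+\frac{GH}\eps+\frac{L\Delta_F}{\eps^2}\Big[H+\Big(\frac{H\sigma}{\eps\sqrt\tau}\Big)^{2/3}\Big]\bigg).
\]
Call the system \emph{noise-limited} if
\begin{equation}\label{eq:nl}
\frac{d\sigma_c^2S_\delta}{\kappa^4N^2}\ge\max\Big\{\omega_h,\frac{J\eps}G,\frac{\sigma^2}{\tau G\eps}\Big\}.
\end{equation}
In that case
\begin{equation}\label{eq:upper}
T=O\bigg(\frac{d\sigma_c^2G^2}{\kappa^4\eps^2}\cdot\frac{S_{\eps/(28G)}}{N^2}\Big(1+\frac{L\Delta_F}{G\eps}\Big)\bigg).
\end{equation}
The implied constants are absolute.
\end{corollary}

\begin{proof}
Take $\eta=\eps/(35L)$, $Q=\lceil490L\Delta_F/\eps^2\rceil$, $R=\lceil10^4GH/\eps\rceil$ and
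\[
K=\Big\lceil\max\Big\{\frac{784\sigma_\alpha^2}{\eps^2},\frac{6L\eta R}G,\Big(\frac{4\sigma R}{G\sqrt\tau}\Big)^{2/3}\Big\}\Big\rceil .
\]
Then \eqref{eq:cond} holds, and each of the seven terms in Theorem~\ref{thm:main} is at most $\eps/7$. The first bound follows from $T\le R+2QK$ and $H\ge J\ge1-\delta$. Under \eqref{eq:nl}, each of $H$, $\sigma^2/(\tau\eps^2)$ and $\sigma_\alpha^2/\eps^2$ is $O(Gd\sigma_c^2S_\delta/(\kappa^4N^2\eps))$, which gives \eqref{eq:upper}.
\end{proof}

As $\eps\to0$, the terms that involve the channel are $O(\eps^{-10/3})$. The leading term is therefore that of mini-batch SGD over ideal links, at any CSI quality. At fixed $\eps$, condition \eqref{eq:nl} holds once $d\sigma_c^2$ is large, since its right side does not depend on $d\sigma_c^2$.

\begin{remark}\label{rem:law}
\normalfont Gaussian errors are not needed to remove the floor. Suppose the errors are independent with mean zero and variance $\sigt^2$, as in~\cite{roar}, and that the errors, the links and the $g_{in}$ have known fourth-moment bounds. Use independent uniform phases and the unsplit estimates. Take $B_i^2\ge\E|\widehat h^i|^2$, $b_i=(\widehat h^i)^*/B_i$ and
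\[
B_i\widehat c_i=|\widehat h^i|^2-\sigt^2\Big(1+\sum_n\big(|\widehat u_{in}|^2+|\widehat v_n|^2-\sigt^2\big)\Big).
\]
Given the channels and phases, both $c_i$ and $\widehat c_i$ have mean $|h^i|^2/B_i$. Moreover $\E|h^i|^2\ge\kappa^2Na_i^2a_0^2$, and $M_i,V_i$ are finite. Thus \eqref{eq:design} holds with $\E|b_i|^2\le1$ in place of $|b_i|\le1$. That condition was used only for the power budget, so Theorem~\ref{thm:main} holds under the average power constraint of~\cite{roar}. This variant gives up the coherent gain of Mode~1.
\end{remark}

We now turn to the converse. In a \emph{protocol}, all parties share their randomness, the current estimates, and all past estimates, true channels and received signals. The phases and the final output are arbitrary functions of this shared information. The signal $\x_t^i\in\Cb^d$ may also depend on the entire function $F_i$, subject to \eqref{eq:power}. The fading law may be known. Let $\vartheta=\max_i(\rho_i^{-2}-1)$.

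\begin{theorem}[Converse under imperfect CSI]\label{thm:converse}
Let $u_{in}\sim\mc{CN}(0,a_i^2)$ and $v_n\sim\mc{CN}(0,a_0^2)$ be independent, with no direct links. Suppose that $\max_i\alpha_i\le10\eps/G\le1$ and $L\Delta_F\ge13\eps^2$. If a $T$-round protocol achieves $\E\|\nabla F(\widehat\w)\|^2\le\eps^2$ for all losses satisfying Assumptions~\ref{a:smooth}--\ref{a:bound} with initial gap at most $\Delta_F$, then
\begin{equation}\label{eq:lower}
T\ge10^{-5}\,\frac{d\sigma_c^2G^2}{\eps^2}\cdot\frac{S_{40\eps/G}}{N(N+\vartheta G/\eps)} .
\end{equation}
\end{theorem}

\begin{proof}
We divide the clients into groups. Every group must deliver a certain energy to the PS, and the RIS cannot favor all groups at once. Put $\bar\alpha=10\eps/G$, and fix weights $\chi\in(0,1]^m$ with $\sum_i\chi_i\le N$.

\emph{Groups.} Sort the clients by decreasing $f_i=\chi_ir_i/\alpha_i$. Cut the list greedily into groups of weight in $[\bar\alpha,2\bar\alpha)$, leaving a remainder of weight below $\bar\alpha$. If the number of groups is even, merge the last one into the remainder. This gives groups $B_1,\dots,B_q$, with $q\le1/\bar\alpha$ odd, and a remainder $B_{q+1}$ of weight below $3\bar\alpha$.

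Let $W_l=\sum_{i\in B_l}\alpha_i/f_i$ and $f_{(l)}=\min_{i\in B_l}f_i$. Then $W_l\le2\bar\alpha/f_{(l)}$ and $\sum_{i\in B_{l+1}}\chi_ir_i\le3\bar\alpha f_{(l)}$. Therefore
\begin{equation}\label{eq:W}
\sum_{l=1}^q\frac1{W_l}\ge\frac1{6\bar\alpha^2}\sum_{i\notin B_1}\chi_ir_i .
\end{equation}

\emph{Losses.} Take $\w_0=\mathbf 0$ and exact gradients. Let $\varphi(\w)=L\|\w\|^2/2$ for $\|\w\|\le G/(2L)$, and $\varphi(\w)=G\|\w\|/2-G^2/(8L)$ otherwise. Draw $\eb_1,\dots,\eb_q\in\{\pm1\}^d$ independently across coordinates, with the $q$ signs in each coordinate uniform among those that sum to $\pm1$. Set
\[
F_i(\w)=\varphi(\w)+\frac{\bar\alpha G}{2\alpha(B_l)\sqrt d}\langle\eb_l,\w\rangle,\qquad i\in B_l,\ l\le q,
\]
and $F_i=\varphi$ on $B_{q+1}$. Then $\nabla F=\nabla\varphi+5\eps\,\eb/\sqrt d$, where $\eb=\sum_l\eb_l\in\{\pm1\}^d$. The assumptions hold, and the initial gap is $25\eps^2/(2L)\le\Delta_F$.

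\emph{Energy needed.} Let $\mc Y$ be the final shared information. Guess $\eb$ by the signs of $-\nabla\varphi(\widehat\w)$. Each wrong sign contributes at least $25\eps^2/d$ to $\|\nabla F(\widehat\w)\|^2$, so the average error probability is at most $1/25$.

Given the other groups' vectors $\eb_{-l}$, the vector $\eb$ determines $\eb_l$. By Fano's inequality and concavity of the binary entropy, the entropy of $\eb_l$ given $(\eb_{-l},\mc Y)$ is at most $0.17d$ nats. In each coordinate, the other groups' signs sum to zero with probability $(q+1)/(2q)$, and the sign of group $l$ is then uniform. So the entropy of $\eb_l$ given $\eb_{-l}$ is at least $(d/2)\ln2$. Hence $I(\eb_l;\mc Y\mid\eb_{-l})\ge d/6$.

Compare the law of $\mc Y$ with its law when group $l$ is silenced. The latter does not depend on $\eb_l$, so the mean relative entropy between the two laws bounds this mutual information. By the chain rule, that mean equals $E_l/\sigma_c^2$, where $E_l=\sum_t\E\|\sum_{i\in B_l}h_t^i\x_t^i\|^2$. Thus
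\begin{equation}\label{eq:need}
E_l\ge d\sigma_c^2/6,\qquad l=1,\dots,q.
\end{equation}

\emph{Energy available.} Fix a round, and let $\varrho_j^2=a_j^2/(a_j^2+\sigt^2)$, so that $\rho_i=\varrho_i\varrho_0$. Gaussian conditioning gives
\[
u_{in}^*=\varrho_ia_iU_{in}+\widetilde u_{in},\qquad v_n=\varrho_0a_0\zeta_n+\widetilde v_n .
\]
Here the $U_{in},\zeta_n$ are independent $\mc{CN}(0,1)$ functions of the estimates. The residuals are independent and centered, with variances $a_i^2(1-\varrho_i^2)$ and $a_0^2(1-\varrho_0^2)$. They are independent of everything known at transmission time.

Let $\Xi=(\sqrt{\chi_i}U_{in})_{i,n}$. For a real standard Gaussian $m\times N$ matrix $X$ and a fixed matrix $\Lambda$, the Chevet--Gordon inequality states that $\E\|\Lambda X\|\le\sqrt N\|\Lambda\|+\|\Lambda\|_F$, where $\|\cdot\|$ is the operator norm~\cite[Prop.~10.1]{hmt}. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|\Lambda X\|\le\|\Lambda\|^2$. Applying both to the real and imaginary parts, with $\Lambda=\operatorname{diag}(\sqrt{\chi_i})$, we get $\E\|\Xi\|^2\le2(4N+1)\le10N$.

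Put $\widetilde\x^i=\rho_ia_ia_0\x^i/\sqrt{\chi_i}$ and $X_l=\sum_{i\in B_l}\|\widetilde\x^i\|^2$. By \eqref{eq:power} and \eqref{eq:cost}, the mean of $X_l$ given the estimates and $\theb$ is at most $W_l$. With $\bar h_i=\sum_n\Xi_{in}\theta_n\zeta_n$,
\begin{multline*}
\sum_{i\in B_l}h^i\x^i=\sum_{i\in B_l}\bar h_i\widetilde\x^i+\sum_n\frac{\theta_n\widetilde v_n}{\varrho_0a_0}\sum_{i\in B_l}\Xi_{in}\widetilde\x^i\\
+\sum_n\theta_nv_n\sum_{i\in B_l}\widetilde u_{in}\x^i .
\end{multline*}
The three terms are orthogonal when averaged over the residuals. Both $(1-\varrho_0^2)/\varrho_0^2$ and $\chi_i(1-\varrho_i^2)/\rho_i^2$ are at most $\vartheta$. The averaged squared norm is therefore at most
\[
X_l\Big(\sum_{i\in B_l}|\bar h_i|^2+\vartheta\|\Xi\|^2+\frac{\vartheta}{a_0^2}\E\big[\|v\|^2\,\big|\,\zeta\big]\Big).
\]
The factor in parentheses depends only on the estimates and $\theb$. For any phases, $\sum_i|\bar h_i|^2\le\|\Xi\|^2\|\zeta\|^2$, which has mean at most $10N^2$. Summing over groups and rounds gives
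\begin{equation}\label{eq:have}
\sum_{l=1}^qE_l/W_l\le T(10N^2+11q\vartheta N).
\end{equation}

\emph{Choice of weights.} Let $\Psi(\chi)$ be the minimum of $\sum_i\chi_ir_i(1-z_i)$ over $z\in[0,1]^m$ with $\sum_i\alpha_iz_i\le2\bar\alpha$. The indicator of $B_1$ is feasible, so \eqref{eq:W}--\eqref{eq:have} give
\[
T\ge\frac{d\sigma_c^2\,\Psi(\chi)}{396\,\bar\alpha^2N(N+\vartheta/\bar\alpha)} .
\]
By continuity this also holds when some $\chi_i$ vanish. By the minimax theorem for bilinear functions, $\max_\chi\Psi(\chi)$ is the minimum over feasible $z$ of the sum of the $N$ largest values of $r_i(1-z_i)$. For any feasible $z$, the set $\{i:z_i\le1/2\}$ has weight at least $1-4\bar\alpha$. Hence $\max_\chi\Psi(\chi)\ge S_{4\bar\alpha}/2$, and \eqref{eq:lower} follows.
\end{proof}

Suppose that $N\ge\vartheta G/\eps$ and the system is noise-limited. Then \eqref{eq:upper} and \eqref{eq:lower} differ only by a constant depending on $\kappa$, a constant rescaling of the discarded weight, and the factor $1+L\Delta_F/(G\eps)$. That factor contains no wireless parameter. For identical clients the rescaling has no effect on the order.

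\begin{corollary}\label{cor:tight}
Let $\alpha_i=1/m$, $P_i=P$ and $a_i=a$ for $i\in[m]$, and fix $\kappa\le\pi/4$. Suppose that $G/(10m)\le\eps\le G/80$, $13\eps^2\le L\Delta_F\le G\eps$, $N\ge\vartheta G/\eps$, and \eqref{eq:nl} holds. Then the minimax number of rounds, over the losses and the fading laws \eqref{eq:fading}, is
\[
\Theta\bigg(\frac{d\sigma_c^2G^2}{Pa^2a_0^2\,\eps^2}\cdot\frac{(1+\sigt^2/a^2)(1+\sigt^2/a_0^2)}{mN(m+N)}\bigg).
\]
\end{corollary}

\begin{proof}
For $\delta\le1/2$, $S_\delta$ lies between $\frac12r_1\min\{m,N\}$ and $r_1\min\{m,N\}$. Substitute this in \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

In this regime, imperfect CSI multiplies the training time by one factor for each hop. Knowing that the fading is independent Rayleigh improves it by at most a constant. When the errors dominate both hops, the time scales as $\sigt^4/N^2$ for $N\ge m$, so doubling the RIS offsets a doubling of the error variance.

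\section{Numerical Results}

We evaluate the constants of the bounds; no training experiments are reported. Consider $m=10$ identical clients, links of unit magnitude and $\sigt^2=0.1$. The estimation floor in~\cite[Cor.~1]{roar} is then $2G^2C$, with $C=0.1(1+2.1N^2)$. Table~\ref{tab:num} lists $C$ next to the coefficients given by Theorem~\ref{thm:gain}.

\begin{table}[h]
\centering
\caption{Coefficients versus the number of RIS elements.}\label{tab:num}
\begin{tabular}{c|ccc}
$N$ & $16$ & $64$ & $256$\\\hline
$C$ in \cite{roar} & $53.9$ & $860$ & $13763$\\
$\omega_h$ & $87.6$ & $21.4$ & $5.33$\\
$\omega_cP/(d\sigma_c^2)$ & $0.121$ & $0.00756$ & $0.000473$
\end{tabular}
\end{table}

In every column the floor $2G^2C$ exceeds the trivial bound $G^2$, for all $T$. Our coefficients decrease with $N$ and are further divided by $R$, which grows with the training time. Our absolute constants are conservative, however. The worst-case delay coefficient here is $J\approx1.2\times10^4$, so the guarantee becomes informative only over long horizons.

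\section{Conclusion}

We have shown that imperfect CSI need not cause an error floor in RIS-assisted OTA-FL, even when the fading law is unknown and changes over time. In the noise-limited regime, the CSI error, the powers, the path losses and the data weights enter the training time through the sum of the $N$ largest client costs. A converse for all protocols contains the same quantity. We have not determined whether the factor $1+L\Delta_F/(G\eps)$ is necessary, nor the optimal number of rounds when \eqref{eq:nl} fails or $N<\vartheta G/\eps$. These questions and an experimental study are left for future work.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
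\bibitem{wu} Q. Wu and R. Zhang, ``Intelligent reflecting surface enhanced wireless network via joint active and passive beamforming,'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, no. 11, 2019.
\bibitem{liu} H. Liu, X. Yuan, and Y.-J. A. Zhang, ``Reconfigurable intelligent surface enabled federated learning: A unified communication-learning design approach,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, no. 11, 2021.
\bibitem{roar} J. Mao and A. Yener, ``ROAR-Fed: RIS-assisted over-the-air adaptive resource allocation for federated learning,'' arXiv:2309.09883, 2023.
\bibitem{downlink} J. Mao and A. Yener, ``RIS-assisted over-the-air adaptive federated learning with noisy downlink,'' arXiv:2309.10758, 2023.
\bibitem{ma} X. Ma, S. Zehtabi, Y. Zou, T. Kim, and C. G. Brinton, ``Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI,'' arXiv:2607.16983, 2026.
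\bibitem{yao} J. Yao, Z. Yang, W. Xu, D. Niyato, and X. You, ``Imperfect CSI: A key factor of uncertainty to over-the-air federated learning,'' arXiv:2307.12793, 2023.
\bibitem{xiang} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{wen} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{shi} W. Shi, J. Yao, W. Xu, J. Xu, X. You, Y. C. Eldar, and C. Zhao, ``Combating interference for over-the-air federated learning: A statistical approach via RIS,'' arXiv:2501.16081, 2025.
\bibitem{jha1} S. K. Jha, P. Mayekar, and H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
\bibitem{jha2} S. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
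\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{NeurIPS}, 2021.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{storm} A. Cutkosky and F. Orabona, ``Momentum-based variance reduction in non-convex SGD,'' in \emph{NeurIPS}, 2019.
\bibitem{fission} J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, ``Data fission: Splitting a single data point,'' arXiv:2112.11079, 2021.
\bibitem{nadeem} Q.-U.-A. Nadeem, A. Chaaban, and M. Debbah, ``Opportunistic beamforming using an intelligent reflecting surface without instantaneous CSI,'' arXiv:2009.04010, 2020.
\bibitem{alon} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016, Sec. 2.5.
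\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol. 53, no. 2, 2011.
\end{thebibliography}

\end{document}
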